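\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{amsfonts, amsmath, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Convergence Rate of Success Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Success conditioning improves a randomized policy by reweighting each action in proportion to its Q-value. Brun and Sun showed that, in a discounted Markov decision process (MDP), it reaches an $\varepsilon$-optimal policy after $\mathcal{O}(1/\varepsilon^p)$ iterations, where $p>1$ depends on the instance and can be arbitrarily large. We give a short proof of this theorem from one observation: by H\"older's inequality, the geometric mean of the value iterates satisfies a Bellman inequality. The proof also gives $p=1$. If $\gamma$ is the discount factor, $\underline{\pi}$ is the least positive probability in the initial policy, and values lie in $(0,1]$, then $\log(1/\underline{\pi})/((1-\gamma)\varepsilon)$ iterations suffice, and the leading constant cannot be lowered. The same inequality proves convergence, at rate $\mathcal{O}(1/k)$, for the undiscounted MDPs that they consider.
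\end{abstract}

\section{Introduction}

Success conditioning (SC) is a method of policy improvement in which an agent imitates its own successful behavior. At each state, the probability of an action is multiplied by the expected return of that action, and the result is normalized. When the return is the indicator of a successful outcome, this is Bayes' rule.

The idea underlies the fine-tuning of generative models on their own best samples \citep{dong2023raft}. It also has a longer history in expectation-maximization methods for reinforcement learning, where it is called \emph{reward-weighted regression} (RWR) \citep{dayan1997using,peters2007reinforcement}.

\citet{russo2026success} identified one step of SC with the solution of a trust-region problem. For the iterated update, \citet{strupl2022reward} proved convergence in discounted MDPs with positive rewards, together with an asymptotic linear rate. \citet{brun2026convergence} proved convergence for a class of MDPs that includes undiscounted ones, and gave explicit iteration bounds. Their main quantitative result \citep[Thm.~3]{brun2026convergence} is a bound of $\mathcal{O}(1/\varepsilon^p)$ iterations for discounted MDPs. Its proof divides the iterations into blocks of geometrically increasing length, treats each block as a step of approximate value iteration, and balances the block lengths against the errors by induction.

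In this note, we replace that construction with a single inequality. The geometric mean of the value functions $V_0,\dots,V_k$ is at least $\underline{\pi}^{1/(k+1)}$ times its own Bellman update (Proposition~\ref{prop:mean}). Summing a geometric series then yields both the limit theorem (Theorem~\ref{thm:limit}) and a bound of $\mathcal{O}(1/\varepsilon)$ iterations for discounted MDPs (Theorem~\ref{thm:discounted}). The only other ingredient is that SC never decreases the value function, which we also prove. All three theorems of \citet{brun2026convergence} are recovered under their original assumptions, and none of their results is assumed.

The starting point of our proof, which is to telescope the update and retain a single action, is also that of \citet{brun2026convergence}. Telescoping a multiplicative update and then averaging is a classical device, used for channel capacity by \citet{arimoto1972algorithm} and for the natural policy gradient method by \citet{agarwal2021theory}. The step that is new here, to our knowledge, is to pass the geometric mean of the value functions through the Bellman operator. Appendix~\ref{app:compare} discusses earlier work in more detail.

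\section{Problem Description}

We adopt the model of \citet{brun2026convergence}. An MDP has finite state and action sets $\mathcal{S}$ and $\mathcal{A}$, transition probabilities $P(s' \mid s,a)$, rewards $R(s,a) \in [0,1]$, and a discount factor $\gamma \in [0,1]$. One state $\overline{s}$ is absorbing and pays no reward, and we write $\mathcal{S}' := \mathcal{S} \setminus \{\overline{s}\}$. For $\pi$ in the set $\Pi$ of stationary randomized policies, the \emph{value function} and \emph{Q-function} are
\begin{equation*}
    V_\pi(s) := \mathbb{E}_\pi \left[ \sum_{t=0}^\infty \gamma^t R(s_t,a_t) \ \middle| \ s_0 = s \right]
    \quad \text{and} \quad
    Q_\pi(s,a) := R(s,a) + \gamma \sum_{s' \in \mathcal{S}'} P(s' \mid s,a) V_\pi(s').
\end{equation*}
We regard functions on $\mathcal{S}'$ as column vectors, and compare vectors and matrices entrywise. For $s,s' \in \mathcal{S}'$, set
\begin{equation*}
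    r_\pi(s) := \sum_{a \in \mathcal{A}} \pi(a \mid s) R(s,a)
    \quad \text{and} \quad
    M_\pi(s,s') := \gamma \sum_{a \in \mathcal{A}} \pi(a \mid s) P(s' \mid s,a).
\end{equation*}
The \emph{Bellman equations} $V_\pi(s) = \sum_a \pi(a \mid s) Q_\pi(s,a)$ then read
\begin{equation}
    \label{eq:bellman}
    V_\pi = r_\pi + M_\pi V_\pi.
\end{equation}
Fix an initial policy $\pi_0$. The following is Assumption~1 of \citet{brun2026convergence}; its first part is automatic when $\gamma<1$.

\begin{assumption}
    \label{ass:model}
    The MDP and the initial policy satisfy two conditions:
    \begin{enumerate}
        \item for each $\pi \in \Pi$, the vector $V_\pi$ is finite, and \eqref{eq:bellman} has no other solution; and
        \item every entry of $V_{\pi_0}$ is positive.
    \end{enumerate}
\end{assumption}

We use the first condition through the formula
\begin{equation}
    \label{eq:series}
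    (I - zM_\pi)^{-1} = \sum_{t=0}^\infty z^t M_\pi^t \ \geq \ 0 \quad \forall z \in [0,1],\ \pi \in \Pi.
\end{equation}
The matrix $M_\pi$ is nonnegative with row sums at most $\gamma$, so \eqref{eq:series} is the usual geometric series when $z\gamma<1$. For $z=\gamma=1$, uniqueness in \eqref{eq:bellman} makes $I-M_\pi$ invertible. We may therefore let $z \uparrow 1$, using continuity of the inverse on the left and monotone convergence on the right.

\subsection{The Success Conditioning Update}

Write $V_k := V_{\pi_k}$ and $Q_k := Q_{\pi_k}$. Starting from $\pi_0$, SC generates the policies
\begin{equation}
    \label{eq:update}
    \pi_{k+1}(a \mid s) = \pi_k(a \mid s) \, \frac{Q_k(s,a)}{V_k(s)} \quad \forall s \in \mathcal{S}',\ a \in \mathcal{A}.
\end{equation}
Lemma~\ref{lem:monotone} is the known improvement property of this update \citep{strupl2022reward,russo2026success,brun2026convergence}. Its proof is one application of Jensen's inequality and appears in Appendix~\ref{app:proofs}.

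\begin{lemma}
    \label{lem:monotone}
    Under Assumption~\ref{ass:model}, the iterates \eqref{eq:update} are well defined, and $V_{k+1} \geq V_k$ for all $k \geq 0$.
\end{lemma}

Iterating \eqref{eq:update} gives
\begin{equation}
    \label{eq:product}
    \pi_k(a \mid s) \prod_{j=0}^{k-1} V_j(s) = \pi_0(a \mid s) \prod_{j=0}^{k-1} Q_j(s,a).
\end{equation}

\subsection{Optimal Restricted Value Functions}

Let $\mathcal{A}_0(s)$ be the support of $\pi_0(\cdot \mid s)$, and let $\Pi'$ consist of the policies that use only actions in $\mathcal{A}_0(s)$ at each $s \in \mathcal{S}'$. Every iterate $\pi_k$ lies in $\Pi'$, so the appropriate benchmark is the \emph{optimal restricted value function}
\begin{equation*}
    V^*(s) := \max_{\pi \in \Pi'} V_\pi(s) \ \geq \ V_k(s).
\end{equation*}
The maximum is attained because $V_\pi = (I-M_\pi)^{-1} r_\pi$ is continuous in $\pi$. Finally, define
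\begin{equation*}
    \underline{\pi} := \min_{s \in \mathcal{S}',\, a \in \mathcal{A}_0(s)} \pi_0(a \mid s)
    \quad \text{and} \quad
    \theta_k := \underline{\pi}^{1/(k+1)} \in (0,1].
\end{equation*}
Since $1 - x \leq \log(1/x)$ for $x>0$, we have
\begin{equation}
    \label{eq:theta}
    1 - \theta_k \leq \frac{\log(1/\underline{\pi})}{k+1}.
\end{equation}

\section{Limiting Behavior of Success Conditioning}

Equation~\eqref{eq:product} controls products of value functions, so we study their geometric mean
\begin{equation*}
    G_k(s) := \prod_{j=0}^k V_j(s)^{1/(k+1)}.
\end{equation*}
By Lemma~\ref{lem:monotone}, $G_k \leq V_k$, and it is enough to bound $G_k$ from below. We use H\"older's inequality \citep[Sec.~2.7]{hardy1952inequalities}: for finitely many nonnegative numbers $w_i$ and $x_{ij}$,
\begin{equation}
    \label{eq:holder}
    \prod_{j=0}^k \Big( \sum_i w_i x_{ij} \Big)^{1/(k+1)} \ \geq \ \sum_i w_i \prod_{j=0}^k x_{ij}^{1/(k+1)}.
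\end{equation}
Proposition~\ref{prop:mean} shows that $G_k$ dominates its Bellman update, up to the factor $\theta_k$.

\begin{proposition}
    \label{prop:mean}
    Under Assumption~\ref{ass:model}, for all $k \geq 0$ and $\pi \in \Pi'$,
    \begin{equation*}
        G_k \ \geq \ \theta_k \left( r_\pi + M_\pi G_k \right).
    \end{equation*}
\end{proposition}

\begin{proof}
    Fix $s \in \mathcal{S}'$ and $a \in \mathcal{A}_0(s)$. Apply \eqref{eq:product} at iteration $k+1$, use $\pi_{k+1}(a \mid s) \leq 1$ and $\pi_0(a \mid s) \geq \underline{\pi}$, and take roots. This gives the first inequality in
    \begin{align*}
        G_k(s) & \geq \theta_k \prod_{j=0}^k \Big( R(s,a) + \gamma \sum_{s' \in \mathcal{S}'} P(s' \mid s,a) V_j(s') \Big)^{1/(k+1)} \\
        & \geq \theta_k \Big( R(s,a) + \gamma \sum_{s' \in \mathcal{S}'} P(s' \mid s,a) G_k(s') \Big).
    \end{align*}
    The second is \eqref{eq:holder}, with one term for the reward ($w_i = R(s,a)$, $x_{ij} = 1$) and one for each state $s'$ ($w_i = \gamma P(s' \mid s,a)$, $x_{ij} = V_j(s')$). Now average over $a$ with the weights $\pi(a \mid s)$.
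\end{proof}

Solving this linear inequality gives Theorem~\ref{thm:limit}, which is a quantitative form of \citep[Thm.~1]{brun2026convergence}.

\begin{theorem}
    \label{thm:limit}
    Under Assumption~\ref{ass:model}, for all $k \geq 0$ and $\pi \in \Pi'$,
    \begin{equation}
        \label{eq:gap}
        V_\pi - V_k \ \leq \ (1-\theta_k) \sum_{t=0}^\infty \theta_k^t M_\pi^t V_\pi.
    \end{equation}
    Consequently, $V_k(s) \to V^*(s)$ for every $s \in \mathcal{S}'$, with error $\mathcal{O}(1/k)$.
\end{theorem}

\begin{proof}
    Proposition~\ref{prop:mean} and the Bellman equations \eqref{eq:bellman} give, respectively,
    \begin{equation*}
        (I - \theta_k M_\pi) G_k \geq \theta_k r_\pi
        \quad \text{and} \quad
        (I - \theta_k M_\pi) V_\pi = \theta_k r_\pi + (1-\theta_k) V_\pi.
    \end{equation*}
    Hence $(I - \theta_k M_\pi)(V_\pi - G_k) \leq (1-\theta_k) V_\pi$. Multiplying by the nonnegative matrix \eqref{eq:series} with $z=\theta_k$, and using $G_k \leq V_k$, we obtain \eqref{eq:gap}. If $\pi$ attains $V^*(s)$, then \eqref{eq:gap}, \eqref{eq:theta}, and \eqref{eq:series} with $z=1$ give
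    \begin{equation*}
        0 \leq V^*(s) - V_k(s) \leq \frac{\log(1/\underline{\pi})}{k+1} \left( (I-M_\pi)^{-1} V_\pi \right)(s). \qedhere
    \end{equation*}
\end{proof}

\section{Convergence Rate for Single-Period MDPs}

A \emph{single-period} MDP has one non-absorbing state, from which every action leads to $\overline{s}$. We drop the state from the notation, so that $Q_j(a) = R(a)$ for all $j$. For completeness, Theorem~\ref{thm:single} recovers \citep[Thm.~2]{brun2026convergence}. The proof condenses theirs, and it is not used in the other sections.

\begin{theorem}
    \label{thm:single}
    Consider a single-period MDP satisfying Assumption~\ref{ass:model}. Let $D$ be the probability that $\pi_0$ selects an action with $R(a) = V^*$. Let $\lambda$ be the largest ratio $R(a)/V^*$ among the other supported actions, or zero if there are none. For all $k \geq 0$, with the convention $0^0=1$,
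    \begin{equation*}
        V^* - V_k \leq \min \left\{ \frac{1-D}{D} \, \lambda^k,\ \frac{\log(1/D)}{k+1} \right\}.
    \end{equation*}
    In particular, for $\lambda>0$ and $\varepsilon \in (0,1)$, the gap is at most $\varepsilon$ once $k$ reaches the smaller of $\log\big(\frac{1-D}{D\varepsilon}\big)/\log(1/\lambda)$ and $\log(1/D)/\varepsilon$.
\end{theorem}

\begin{proof}
    Summing \eqref{eq:product} over the optimal actions gives $\prod_{j<k} V_j \geq D (V^*)^k$ for every $k$. Substituting this into \eqref{eq:product} shows that $\pi_k(a) \leq \pi_0(a) \lambda^k/D$ for each suboptimal $a$. As rewards lie in $[0,1]$, the gap is at most the total probability of these actions, which proves the first bound. The same product inequality at iteration $k+1$ gives $V_k \geq G_k \geq D^{1/(k+1)} V^*$. Thus the gap is at most $1 - D^{1/(k+1)} \leq \log(1/D)/(k+1)$.
\end{proof}

\section{Convergence Rate for Discounted MDPs}

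For discounted problems we add Assumption~2 of \citet{brun2026convergence}. Its second part only fixes the scale of the rewards, which does not affect the update \eqref{eq:update}.

\begin{assumption}
    \label{ass:discount}
    The discount factor satisfies $\gamma<1$, and $0 < V^*(s) \leq 1$ for each $s \in \mathcal{S}'$.
\end{assumption}

Theorem~\ref{thm:discounted} is our main result. It follows by summing the series in \eqref{eq:gap}.

\begin{theorem}
    \label{thm:discounted}
    Under Assumptions~\ref{ass:model} and~\ref{ass:discount}, for all $k \geq 0$ and $s \in \mathcal{S}'$,
    \begin{equation}
        \label{eq:rate}
        V^*(s) - V_k(s) \ \leq \ \frac{1-\theta_k}{1-\gamma\theta_k} \ \leq \ \frac{\log(1/\underline{\pi})}{(1-\gamma)(k+1)}.
    \end{equation}
\end{theorem}

\begin{proof}
    Let $\pi \in \Pi'$ attain $V^*(s)$. The entries of $V_\pi$ are at most $1$ and the row sums of $M_\pi$ are at most $\gamma$, so the entries of $M_\pi^t V_\pi$ are at most $\gamma^t$. The first inequality now follows from \eqref{eq:gap}, and the second from \eqref{eq:theta}.
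\end{proof}

Corollary~\ref{cor:source} is the iteration bound of \citet[Thm.~3]{brun2026convergence}, with no restriction on the exponent other than $p \geq 1$.

\begin{corollary}
    \label{cor:source}
    Under Assumptions~\ref{ass:model} and~\ref{ass:discount}, let $\varepsilon \in (0,1)$, $B \in (0,1-\gamma]$, and $p \geq 1$. If
    \begin{equation*}
        k \geq \frac{\log(1/\underline{\pi})}{B} \left( \frac{1}{\varepsilon} \right)^p,
    \end{equation*}
    then $V^*(s) - V_k(s) \leq \varepsilon$ for all $s \in \mathcal{S}'$.
\end{corollary}

\begin{proof}
    The hypothesis implies $k \geq \log(1/\underline{\pi})/((1-\gamma)\varepsilon)$, so \eqref{eq:rate} applies.
\end{proof}

Their theorem is the case in which $B < 1-\gamma$ and
\begin{equation*}
    p = 1 - \frac{\log(2C)}{\log(\gamma+B)}, \qquad
    C = \max \left\{ \frac{\gamma \log(1/\Phi)}{B\Phi(1-\Phi)},\, 1 \right\}, \qquad
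    \Phi = \min_{s \in \mathcal{S}'} \max_{a \in \mathcal{A}_0(s)} Q_0(s,a),
\end{equation*}
where $\log(1/\Phi)/(1-\Phi)$ is read as $1$ at $\Phi=1$. This exponent exceeds $1$ because $C \geq 1$ and $0<\gamma+B<1$.

Although its proof is short, the first bound in \eqref{eq:rate} is the best possible in terms of $\gamma$ and $\theta_k$, as Proposition~\ref{prop:sharp} shows.

\begin{proposition}
    \label{prop:sharp}
    Fix $\gamma \in [0,1)$, $\theta \in (0,1)$, and $0< \eta < (1-\theta)/(1-\gamma\theta)$. For every sufficiently large $k$, there are an MDP and an initial policy satisfying Assumptions~\ref{ass:model} and~\ref{ass:discount} for which $\theta_k = \theta$ and $V^*(s) - V_k(s) > \eta$ at some state $s$.
\end{proposition}

\begin{proof}
    Choose $b$ with $\eta < b < (1-\theta)/(1-\gamma\theta)$, so that $b<1$. Take one non-absorbing state and two actions that both return to it, with rewards $1-\gamma$ and $(1-\gamma)(1-b)$. Let $x_j$ be the probability of the first action under $\pi_j$, and let $x_0 = \theta^{k+1}$. For large $k$ we have $x_0 \leq 1/2$, so $\theta_k=\theta$. Here $V^*=1$ and $V_j = 1 - b(1-x_j) \geq 1-b$, and therefore
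    \begin{equation*}
        \frac{x_{j+1}}{x_j} = \frac{1-\gamma+\gamma V_j}{V_j} \leq \frac{1-\gamma b}{1-b} =: \rho.
    \end{equation*}
    The upper bound on $b$ is equivalent to $\theta\rho<1$. Hence $x_k \leq \theta(\theta\rho)^k$, which tends to zero, and $V^* - V_k = b(1-x_k)$ exceeds $\eta$ for large $k$.
\end{proof}

As $\theta \uparrow 1$, the ratio of $(1-\theta)/(1-\gamma\theta)$ to $\log(1/\theta)/(1-\gamma)$ tends to one. Thus, for any fixed $\gamma$, the second bound in \eqref{eq:rate} fails on some instance if it is multiplied by a constant less than one.

\section{Discussion and Conclusion}

The proof of Theorem~\ref{thm:discounted} has three steps: the values increase, their geometric mean satisfies a Bellman inequality, and a geometric series solves that inequality. It needs no blocks of iterations, error schedule, tuning parameter, or quantitative lower bound on the initial values. The blocks in \citep{brun2026convergence} serve to compare the Q-functions of different iterations with one another. H\"older's inequality removes the need for such comparisons by combining all of these Q-functions at once.

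Proposition~\ref{prop:mean} also has a probabilistic reading. By \eqref{eq:series}, it implies that
\begin{equation}
    \label{eq:killed}
    V_k \ \geq \ G_k \ \geq \ \sum_{t=0}^\infty \theta_k^{t+1} M_\pi^t r_\pi \quad \forall \pi \in \Pi'.
\end{equation}
The right side is the value of $\pi$ when the process is terminated with probability $1-\theta_k$ before each action. After $k$ iterations, SC is at least as good as every supported policy that carries this handicap, and the handicap is at most $\log(1/\underline{\pi})/(k+1)$ per step.

\citet{brun2026convergence} raised the possibility that their discounted bound is loose. Theorem~\ref{thm:discounted} confirms this for every discount factor. Appendix~\ref{app:compare} further shows that the explicit $\mathcal{O}(\log(1/\varepsilon))$ rate of single-period MDPs extends to discounted ones, with constants that depend on the instance. All of our results assume exact Q-functions, and we do not address their estimation from sampled trajectories.

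{\small
\begin{thebibliography}{99}

\bibitem[Dong et~al.(2023)]{dong2023raft}
H.~Dong et~al.
RAFT: Reward ranked finetuning for generative foundation model alignment.
\emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Dayan and Hinton(1997)]{dayan1997using}
P.~Dayan and G.~E. Hinton.
Using expectation-maximization for reinforcement learning.
\emph{Neural Computation}, 9(2):271--278, 1997.

\bibitem[Peters and Schaal(2007)]{peters2007reinforcement}
J.~Peters and S.~Schaal.
Reinforcement learning by reward-weighted regression for operational space control.
In \emph{International Conference on Machine Learning}, 2007.

\bibitem[Russo(2026)]{russo2026success}
D.~Russo.
Success conditioning as policy improvement: The optimization problem solved by imitating success.
In \emph{International Conference on Machine Learning}, 2026. arXiv:2601.18175.

\bibitem[\v{S}trupl et~al.(2022)]{strupl2022reward}
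M.~\v{S}trupl, F.~Faccio, D.~R. Ashley, R.~K. Srivastava, and J.~Schmidhuber.
Reward-weighted regression converges to a global optimum.
In \emph{AAAI Conference on Artificial Intelligence}, 2022. arXiv:2107.09088.

\bibitem[Brun and Sun(2026)]{brun2026convergence}
M.~Brun and X.~A. Sun.
On the convergence of success conditioning for policy optimization.
arXiv:2610.03642, 2026.

\bibitem[Arimoto(1972)]{arimoto1972algorithm}
S.~Arimoto.
An algorithm for computing the capacity of arbitrary discrete memoryless channels.
\emph{IEEE Transactions on Information Theory}, 18(1):14--20, 1972.

\bibitem[Agarwal et~al.(2021)]{agarwal2021theory}
A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan.
On the theory of policy gradient methods: Optimality, approximation, and distribution shift.
\emph{Journal of Machine Learning Research}, 22(98):1--76, 2021.

\bibitem[Hardy et~al.(1952)]{hardy1952inequalities}
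G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}.
Cambridge University Press, second edition, 1952.

\bibitem[Zhao(2021)]{zhao2021nonasymptotic}
R.~Zhao.
Non-asymptotic convergence analysis of the multiplicative gradient algorithm for the log-optimal investment problems.
arXiv preprint, 2021.

\bibitem[Even-Dar et~al.(2009)]{evendar2009online}
E.~Even-Dar, S.~M. Kakade, and Y.~Mansour.
Online Markov decision processes.
\emph{Mathematics of Operations Research}, 34(3):726--736, 2009.

\bibitem[Li et~al.(2025)]{li2025phi}
W.~Li, J.~Liu, and K.~Wei.
$\phi$-update: A class of policy update methods with policy convergence guarantee.
In \emph{International Conference on Learning Representations}, 2025.

\bibitem[Gurucharan et~al.(2027)]{gurucharan2027multiplicative}
Gurucharan~P, P.~Stoica, A.~Arora, and P.~Babu.
Multiplicative policy optimization algorithm for reinforcement learning.
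arXiv:2612.42724, 2027.

\bibitem[Puterman(1994)]{puterman1994markov}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\end{thebibliography}
}

\appendix

\section{Comparison to Reward-Weighted Regression and Related Methods}
\label{app:compare}

Bounds of the form $\log(1/\underline{\pi})/k$ are familiar for multiplicative methods on a simplex, such as the algorithm for channel capacity \citep{arimoto1972algorithm} and Cover's portfolio algorithm \citep{zhao2021nonasymptotic}. Those problems have concave objectives, whereas $V_\pi$ need not be concave in $\pi$. For MDPs, the closest model for our argument is the $\mathcal{O}(1/k)$ analysis of the natural policy gradient method by \citet{agarwal2021theory}, which builds on \citet{evendar2009online}. That method multiplies probabilities by exponentials of Q-values, so telescoping produces arithmetic means, and these commute with the affine map $V \mapsto r_\pi + M_\pi V$. For SC, telescoping produces geometric means, and \eqref{eq:holder} takes the place of linearity. Geometric means also appear in \citep[Props.~1 and~2]{brun2026convergence}, where they compare $V_j(s)$ with a greedy Q-value at the same state.

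Other multiplicative updates have convergence guarantees as well. \citet{li2025phi} study reweighting by a function of the advantage. \citet{gurucharan2027multiplicative} study a rule that is affine in the advantage and normalized by its largest absolute value. SC differs in that it normalizes the advantage at each state by the current value of that state.

For RWR, which has the same update as SC, \citet{strupl2022reward} prove that the gap in a finite discounted MDP with positive rewards is $\mathcal{O}(\alpha^k)$. Here $\alpha = 2\lambda/(0.9+1.1\lambda) \geq \lambda$, with $\lambda$ as defined below. The implied constant depends on an unspecified number of initial iterations, as \citet{brun2026convergence} point out. Inequality~\eqref{eq:killed} gives a bound with an explicit constant that holds from the first iteration.

We use the classical fact that a finite discounted MDP has a stationary policy that is optimal from all states, and that its value solves the Bellman optimality equations \citep[Sec.~6.2]{puterman1994markov}. Applied to the action sets $\mathcal{A}_0(s)$, this gives $\pi^* \in \Pi'$ with $V_{\pi^*} = V^*$ and $V^*(s) = \max_{a \in \mathcal{A}_0(s)} Q^*(s,a)$, where $Q^* := Q_{\pi^*}$. Call $a \in \mathcal{A}_0(s)$ \emph{suboptimal} at $s$ if $Q^*(s,a) < V^*(s)$. Let $\lambda<1$ be the largest ratio $Q^*(s,a)/V^*(s)$ over suboptimal pairs, or zero if there are none, and let
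\begin{equation*}
    H := \max_{s \in \mathcal{S}'} \frac{\left( (I-M_{\pi^*})^{-1} V^* \right)(s)}{V^*(s)}.
\end{equation*}

\begin{theorem}
    \label{thm:linear}
    Under Assumptions~\ref{ass:model} and~\ref{ass:discount}, for all $k \geq 1$ and $s \in \mathcal{S}'$,
    \begin{equation*}
        V^*(s) - V_k(s) \leq \frac{\underline{\pi}^{-H} \lambda^k}{1-\gamma}.
    \end{equation*}
\end{theorem}

\begin{proof}
    Write $M := M_{\pi^*}$ and $r := r_{\pi^*}$, and fix $s \in \mathcal{S}'$. The weights $w_t := (M^t r)(s)/V^*(s)$ are nonnegative and sum to one. They satisfy $\sum_t (t+1) w_t \leq H$, because $\sum_t (t+1) M^t r = (I-M)^{-1} V^*$. By \eqref{eq:killed} and Jensen's inequality,
    \begin{equation*}
        G_{k-1}(s) \geq V^*(s) \sum_{t=0}^\infty w_t \theta_{k-1}^{t+1} \geq V^*(s) \, \theta_{k-1}^H,
        \quad \text{so} \quad
        \prod_{j=0}^{k-1} V_j(s) \geq \underline{\pi}^H V^*(s)^k.
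    \end{equation*}
    Since $Q_j \leq Q^*$, equation~\eqref{eq:product} gives $\pi_k(a \mid s) \leq \pi_0(a \mid s) \, \underline{\pi}^{-H} \lambda^k$ for each suboptimal $a$. Using $V^*(s) \leq 1$, we obtain
    \begin{equation*}
        \big( (I-M_{\pi_k})(V^*-V_k) \big)(s) = \sum_{a \in \mathcal{A}_0(s)} \pi_k(a \mid s) \big( V^*(s) - Q^*(s,a) \big) \leq \underline{\pi}^{-H} \lambda^k.
    \end{equation*}
    This holds for every $s$, and $(I-M_{\pi_k})^{-1}$ is nonnegative with row sums at most $1/(1-\gamma)$.
\end{proof}

\section{Deferred Proofs}
\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:monotone}}

\begin{proof}
    Suppose that $\pi_k$ is a policy with $V_k>0$, as is true for $k=0$. Since $Q_k \geq 0$ and $V_k(s) = \sum_a \pi_k(a \mid s) Q_k(s,a)$, the update \eqref{eq:update} defines a policy $\pi := \pi_{k+1}$. By Jensen's inequality,
    \begin{equation*}
        (r_\pi + M_\pi V_k)(s) = \sum_{a \in \mathcal{A}} \pi(a \mid s) Q_k(s,a) = \frac{\sum_{a} \pi_k(a \mid s) Q_k(s,a)^2}{V_k(s)} \geq V_k(s).
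    \end{equation*}
    Hence $(I-M_\pi) V_k \leq r_\pi = (I-M_\pi) V_{k+1}$. Multiplying by the nonnegative matrix \eqref{eq:series} with $z=1$ gives $V_{k+1} \geq V_k > 0$, which completes the induction.
\end{proof}

\end{document}
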